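\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\SO}{\mathrm{SO}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dbl}{dbl}
\DeclareMathOperator{\mis}{mis}

\title{The least degree of a constraint in structural equation models with feedback}
\author{Claude}
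\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small \noindent{\bf Abstract.} A linear structural equation model is a family of covariance matrices attached to a mixed graph, and its constraints are the nonzero polynomials that vanish on this family. Adhikari, Gross, H\"ark\"onen and Tsigaridas use their one-connection rule to search for constraints one degree at a time. For a cyclic graph on four vertices, their search first succeeds in degree six. We ask how high such a search may have to go. For a directed acyclic graph on $n$ vertices, degree $n-1$ is enough. We show that for directed graphs whose strong components have at most $k$ vertices, the least degree of a constraint is in the worst case
\[
n\,(\pi/2)^{k^2/2+O(k\log k)},
\]
provided that $n>\binom{k+1}{2}$. The constant $\pi/2$ comes from the degree of the special orthogonal group. We then use linear subgraphs to construct tournaments with one edge deleted whose vanishing ideal is generated by a single polynomial of degree $2^{\Omega(n^2)}$. It follows that the worst case over all mixed graphs on $n$ vertices is $2^{\Theta(n^2)}$, and that this order of growth needs neither bidirected edges nor two-cycles.}

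\section{Introduction}

A linear structural equation model expresses each of $n$ random variables as a linear function of the others plus a noise term. It is specified by a mixed graph $G=(V,D,B)$ with $|V|=n$. The directed edges $D$ record which coefficients may be nonzero, and the bidirected edges $B$ record which noise terms may be correlated. The covariance matrices in the model are
\begin{equation}\label{eq:phi}
\Sigma=\phi_G(\Lambda,\Omega)=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.
\end{equation}
Here $\Lambda$ is a real matrix supported on $D$ with $I-\Lambda$ invertible, and $\Omega$ is a positive definite matrix whose off-diagonal part is supported on $B$. We call $G$ \emph{directed} if $B=\emptyset$, and \emph{simple} if no two vertices are joined by more than one edge.

The \emph{Gaussian vanishing ideal} $\calI(G)$ consists of the real polynomials in the entries of $\Sigma$ that vanish on the image of $\phi_G$. It is a homogeneous ideal, and we call its nonzero elements \emph{constraints}. Constraints are used to test a model against data and to tell models apart; see \cite{drton2018} for a survey. Many of them can be read off the graph. Trek separation describes the vanishing minors of $\Sigma$ \cite{std2010}, and further constraints have been written as nested determinants \cite{drw2020} or as determinants of larger matrices built from $\Sigma$ \cite{od2022}.

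Much less is known when $G$ has directed cycles. Adhikari, Gross, H\"ark\"onen and Tsigaridas \cite{aght} express the entries of \eqref{eq:phi} through linear subgraphs and 1-connections, and they use this expression to look for constraints in degrees $1,2,3,\dots$ in turn. Their Example~5.2 is a tournament on four vertices with one edge deleted. Nothing is found in degrees one to five, and in degree six they recover a constraint due to Drton \cite{drton2009}. This suggests asking how late the first constraint can appear. For a graph with $\calI(G)\neq 0$, we define its \emph{least degree}
\[
\delta(G)=\min\{\deg f : 0\neq f\in\calI(G)\}.
\]

For simple acyclic graphs, explicit constraints give upper bounds on $\delta(G)$. If $G$ is also directed, then a missing edge gives a conditional independence, and so $\delta(G)\le n-1$. If bidirected edges are allowed, the degree recursion of van Ommen \cite{ommen2024} gives $\delta(G)\le 2^{O(n)}$. The constraints used there can have exponential degree, but they can also have extraneous factors, so they do not bound $\delta(G)$ from below. We know of no superpolynomial lower bound on $\delta(G)$ in the literature.

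In this paper we show that, for directed graphs, the least degree is governed by the size of the feedback loops. Let $\delta(n,k)$ be the maximum of $\delta(G)$ over the directed graphs on $n$ vertices that have a constraint and whose strong components have at most $k$ vertices. Our main theorem (Theorem~\ref{thm:main}) states that
\[
\delta(n,k)=n\,(\pi/2)^{k^2/2+O(k\log k)}\qquad\text{for } k\ge 2 \text{ and } n>\tbinom{k+1}{2}.
\]
The reason is that the $k$ equations of a strong component can be rotated into each other without changing $\Sigma$. A rotation can absorb $\binom k2$ missing edges, and one more missing edge gives a constraint that is a product over all the absorbing rotations. Such rotations are a standard tool in econometrics \cite{rwz2010} and in the study of distribution equivalence \cite{ghassami2020}. We relate their number to the degree of $\SO(k)$, which was computed in \cite{bbbkr}.

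The graphs that attain this bound are full of two-cycles, and most of their vertices lie outside the feedback loop. One might expect simple graphs to behave better, since their models always have the expected dimension \cite{amendola2020}, \cite[Theorem~3.5]{aght}. Our second theorem (Theorem~\ref{thm:simple}) shows that the growth is still of the form $2^{\Theta(k^2)}$, for every $n\geq k$. In particular, a tournament on $n$ vertices with one edge deleted can have least degree $2^{\Omega(n^2)}$.

Section~\ref{sec:prelim} collects facts about degrees, two tools for lower bounds, and the growth rate of $\deg\SO(k)$. Section~\ref{sec:orth} proves the main theorem. Section~\ref{sec:simple} treats simple graphs. Section~\ref{sec:search} turns to mixed graphs and to what the results mean for methods that search for constraints.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$, and $X_{RS}$ for the submatrix of $X$ with rows in $R$ and columns in $S$. Varieties and matrix groups are complex unless we say otherwise, and ``dense'' and ``general'' refer to the Zariski topology. We use three standard facts about an irreducible variety $\calY\subseteq\C^p$; see \cite{heintz}.
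\begin{itemize}
\item[(D1)] If $\calY$ is intersected with hypersurfaces of degrees $d_1,\dots,d_r$, then the degrees of the irreducible components of the intersection sum to at most $d_1\cdots d_r\deg\calY$.
\item[(D2)] The closure of a linear projection of $\calY$ has degree at most $\deg\calY$.
\item[(D3)] If $\calY\ne\C^p$, then some nonzero polynomial of degree at most $\deg\calY$ vanishes on $\calY$.
\end{itemize}

Let $\calV(G)$ be the Zariski closure of the image of $\phi_G$ in the space of complex symmetric matrices. A complex polynomial vanishes on $\calV(G)$ exactly when its real and imaginary parts lie in $\calI(G)$. In particular, if $\calV(G)$ is a hypersurface, then $\calI(G)$ is principal and $\delta(G)=\deg\calV(G)$.

Until Section~\ref{sec:search}, all graphs are directed. As in \cite{aght}, let $\widetilde D$ be $D$ with a self-loop added at each vertex. Let $W_G\subseteq\C^{V\times V}$ be the space of matrices supported on $\widetilde D$. Since $\Omega$ is diagonal, \eqref{eq:phi} can be written as
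\[
\Sigma^{-1}=XX^T,\qquad X=(I-\Lambda)\,\Omega^{-1/2}\in W_G,
\]
and the matrices $X$ that arise in this way are dense in $W_G$. Let $\calK(G)$ be the closure of $\{XX^T:X\in W_G\}$. Matrix inversion is a birational map between $\calK(G)$ and $\calV(G)$.

Both of our lower bounds come from varying one entry of $K=\Sigma^{-1}$.

\begin{lemma}\label{lem:entry}
Suppose that $\dim W_G<\binom{n+1}{2}$, and let $u\ne v$ and $\Delta\ge1$. Suppose that, for a dense set of values of the other entries of a symmetric matrix $K$, there are at least $\Delta$ values of $K_{uv}=K_{vu}$ for which $K\in\calK(G)$. Then $\calV(G)$ is a hypersurface and $\delta(G)\ge\Delta/2$.
\end{lemma}

\begin{proof}
The first hypothesis shows that $\calK(G)$ has codimension at least one, and the second shows that it has codimension at most one. Let $f$ be a homogeneous constraint. Then $F(K)=f(\adj K)$ is a nonzero polynomial that vanishes on $\calK(G)$, so its degree in $K_{uv}$ is at least $\Delta$. Each entry of $\adj K$ has degree at most two in $K_{uv}$. Hence $\Delta\le 2\deg f$.
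\end{proof}

The next lemma accounts for the factor $n$ in our bounds.

\begin{lemma}\label{lem:pad}
Let $G=(V,D)$ have $n_0$ vertices, and suppose that $\calV(G)$ is a hypersurface. For $n\ge n_0$, form $G'$ by adding a transitive tournament on a set $R$ of $n-n_0$ new vertices, together with all edges from $R$ to $V$. Then $\calV(G')$ is a hypersurface and $\delta(G')\ge\lfloor n/n_0\rfloor\,\delta(G)$.
\end{lemma}

\begin{proof}
On the open set $\det\Sigma_{RR}\ne0$, we use as coordinates $\Sigma_{RR}$, $\Sigma_{RV}$ and the Schur complement $\Sigma'=\Sigma_{VV}-\Sigma_{VR}\Sigma_{RR}^{-1}\Sigma_{RV}$. If $\Sigma^{-1}=XX^T$ with $X\in W_{G'}$, then
\[
\Sigma_{RR}=(X_{RR}X_{RR}^T)^{-1},\qquad \Sigma_{RV}=-\Sigma_{RR}X_{RV}X_{VV}^{-1},\qquad \Sigma'=(X_{VV}X_{VV}^T)^{-1}.
\]
The block $X_{RR}$ is an arbitrary invertible triangular matrix, and $X_{RV}$ is arbitrary. So on this open set $\calV(G')$ is defined by $\Sigma'\in\calV(G)$, and it is a hypersurface.

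Choose a general line $\{\Sigma_0+tE\}$. Then $E$ is invertible, and the line meets $\calV(G)$ in exactly $\delta(G)$ points. Put $r=\lfloor n/n_0\rfloor$ and fix $w\in\C$. Consider the line with parameter $z$ given by
\[
\Sigma_{RR}=\diag\big((z-1)E,\dots,(z-r+1)E,\,I\big),\quad \Sigma_{VR}=(E,\dots,E,0),\quad \Sigma_{VV}=\Sigma_0+(z+w)E,
\]
where the last block has $n-rn_0$ columns. On this line $\Sigma'=\Sigma_0+t(z)E$, where
\[
t(z)=w+z-\sum_{\ell=1}^{r-1}\frac1{z-\ell}
\]
is a rational function of degree $r$. So the line is not contained in $\calV(G')$, and for general $w$ it meets $\calV(G')$ in at least $r\,\delta(G)$ points.
\end{proof}

We now recall the degree of $\SO(k)\subset\C^{k\times k}$, which is an irreducible variety of dimension $\binom k2$.

\begin{theorem}[{\cite[Theorem 1.1]{bbbkr}}]\label{thm:so}
We have
\[
\deg\SO(k)=2^{k-1}\det\left(\binom{2k-2i-2j}{k-2i}\right)_{1\le i,j\le\lfloor k/2\rfloor}.
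\]
\end{theorem}

We need the growth rate of this determinant. The constant $\pi/2$ occurs for closely related determinants in work of Di Francesco and Zinn-Justin \cite{dfzj}. We include a short proof of the form that we use.

\begin{proposition}\label{prop:growth}
We have $\deg\SO(k)=(\pi/2)^{k^2/2+O(k)}$.
\end{proposition}

\begin{proof}
Let $P$ be the set of integers $a$ with $0\le a\le k-2$ and $a\equiv k \pmod 2$. The matrix in Theorem~\ref{thm:so} has entries
\[
\binom{a+b}{a}=\int_\R\frac{x^a}{a!}\,\frac{x^b}{b!}\,\frac{e^{-|x|}}{2}\,dx,\qquad a,b\in P.
\]
It is thus a Gram matrix for the weight $e^{-|x|}/2$. The ratio of this weight to $1/(\pi\cosh x)$ lies between $\pi/4$ and $\pi/2$. The determinant is monotone on positive definite matrices, so passing to the second weight changes it by a factor $e^{O(k)}$.

The monic orthogonal polynomials for the probability density $1/(\pi\cosh x)$ are rescaled Meixner--Pollaczek polynomials. They satisfy $p_{a+1}=xp_a-(\pi a/2)^2p_{a-1}$; see \cite[\S9.7]{kls} with $\lambda=1/2$ and $\phi=\pi/2$. Hence $p_a$ has the parity of $a$ and has squared norm $(\pi/2)^{2a}(a!)^2$. The new Gram determinant is therefore $\prod_{a\in P}(\pi/2)^{2a}$, and $\sum_{a\in P}2a=k^2/2+O(k)$.
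\end{proof}

\section{The least degree and the orthogonal group}\label{sec:orth}

In this section we compare $\delta(n,k)$ with $n\deg\SO(k)$. We prove the upper bound in Section~\ref{sec:upper}, and we construct graphs that nearly attain it in Section~\ref{sec:frames}.

\subsection{An upper bound}\label{sec:upper}

\begin{proposition}\label{prop:upper}
Let $G$ be a directed graph on $n$ vertices with $\calI(G)\ne0$. Then $G$ has a strong component whose size $s$ satisfies
\[
\delta(G)\le 2n\,s^{2s}\deg\SO(s).
\]
\end{proposition}

\begin{proof}
Order the strong components so that the matrices in $W_G$ are block upper triangular. For a component $S$, let $R$ be the union of the earlier components and let $U=R\cup S$. Let $W_S=\{X_{US}:X\in W_G\}$, a coordinate subspace of $\C^{U\times S}$.

Suppose that $W_S\cdot\SO(|S|)$ is dense in $\C^{U\times S}$ for every $S$. Then $W_G\cdot\prod_S\SO(|S|)$ is dense in the space of block upper triangular matrices. Right multiplication by an orthogonal matrix does not change $XX^T$, so $\calK(G)$ contains every symmetric matrix. This contradicts $\calI(G)\ne0$. We may therefore fix a component $S$, of size $s$, for which $W_S\cdot\SO(s)$ is not dense.

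Let $W\supseteq W_S$ be a maximal coordinate subspace such that $W\cdot\SO(s)$ is not dense. The closure $\calY$ of $W\cdot\SO(s)$ is an irreducible cone of some codimension $e\ge1$. Choose a row in which $W$ has a forced zero, and let $W'$ be the $s$-dimensional space of matrices supported in that row. By maximality, $(W+W')\cdot\SO(s)=W\cdot\SO(s)+W'$ is dense. Hence $e\le s$.

A general affine subspace $L$ of dimension $e$ meets $\calY$ in $\deg\calY$ points, all of which lie in $W\cdot\SO(s)$. The variety
\[
\{(Y,Q)\in L\times\SO(s): YQ\in W\}
\]
projects onto this finite set, so it has at least $\deg\calY$ irreducible components. It is a linear section of $L\times\SO(s)$ in the affine Segre embedding $(Y,Q)\mapsto(Y,Q,Y\otimes Q)$. The image of this embedding has degree $\binom{N+e}{e}\deg\SO(s)$, where $N=\binom s2$. Since $N+e\le s^2$, fact (D1) gives
\[
\deg\calY\le s^{2s}\deg\SO(s).
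\]

By (D3), there is a nonzero polynomial $g$ of degree at most $\deg\calY$ that vanishes on the real points of $\calY$. We may take $g$ to be homogeneous and real. Changing the sign of a column preserves $W$, so $W\cdot\mathrm O(s)=W\cdot\SO(s)$. Thus the Haar average
\[
\bar g(Y)=\int_{\mathrm O(s,\R)}g(YQ)^2\,dQ
\]
vanishes on the real points of $W$. It is a nonzero $\mathrm O(s,\R)$-invariant form of degree $2\deg g$. The first fundamental theorem for the orthogonal group \cite{weyl} says that such an invariant is a polynomial in the inner products of the rows of $Y$. So $\bar g(Y)=h(YY^T)$ for a real form $h$ with $\deg h=\deg g$.

Finally, let $X$ be any real invertible block upper triangular matrix, and let $\Sigma=(XX^T)^{-1}$. Then $\Sigma_{UU}^{-1}=X_{UU}X_{UU}^T$ and $\Sigma_{RR}^{-1}=X_{RR}X_{RR}^T$, so
\[
X_{US}X_{US}^T=\Gamma(\Sigma),\qquad\text{where}\quad \Gamma(\Sigma)=\Sigma_{UU}^{-1}-\begin{pmatrix}\Sigma_{RR}^{-1}&0\\0&0\end{pmatrix}.
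\]
Put $f(\Sigma)=h\big(\det\Sigma_{UU}\det\Sigma_{RR}\cdot\Gamma(\Sigma)\big)$. This is a polynomial of degree at most $2n\deg g$. It is nonzero because $\bar g$ is nonzero, and it vanishes when $X\in W_G$. Hence $f$ is a constraint of the required degree.
\end{proof}

\subsection{Orthogonal frames}\label{sec:frames}

Fix $k\ge2$ and put $N=\binom k2$. A \emph{frame} is a $k$-tuple of lines in $\C^k$ spanned by the columns of a matrix in $\SO(k)$. The closure $\calF\subset(\mathbb P^{k-1})^k$ of the set of frames is irreducible of dimension $N$.

Let $d\in\{0,\dots,k-1\}^k$ have sum $N$. Impose $d_j$ general hyperplanes on the $j$th factor, for each $j$. They cut $\calF$ in finitely many points, and the number $\mu_d$ of these points is a \emph{multidegree} of $\calF$. The points avoid any proper closed subset of $\calF$ that is fixed in advance. In particular, they are frames.

We need a large multidegree whose frames can be told apart by a single line. The second half of the following proof is a dimension count of the kind used for multigraded Cayley--Chow forms in \cite{ot2019}.

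\begin{lemma}\label{lem:frames}
There are $d$ and $j_0\in[k]$ such that $\mu_d\ge(2k)^{-k}\deg\SO(k)$ and such that, for general hyperplanes, the $j_0$th lines of the $\mu_d$ frames are pairwise distinct.
\end{lemma}

\begin{proof}
Let $\widehat\calF\subset\C^{k\times k}$ be the cone over $\calF$ in every factor. It has dimension $N+k$. Its coordinate ring is a domain, graded by $u\in\mathbb N^k$, in which every graded piece is nonzero. There is a vector $u_0$ such that, for $u\ge u_0$, the piece of degree $u$ has dimension $H(u)$, where $H$ is the multigraded Hilbert polynomial. The top-degree part of $H$ is $\sum_d\mu_d\,u^d/d!$ \cite{vdw}.

Multiplication by a nonzero element of degree $u_0$ is injective, so the piece of degree $u$ has dimension at most $H(u+u_0)$ for every $u$. For each $d$,
\[
\sum_{u_1+\dots+u_k=t}\frac{u^d}{d!}=\frac{t^{N+k-1}}{(N+k-1)!}+O(t^{N+k-2}).
\]
It follows that $\deg\widehat\calF\le\sum_d\mu_d$. The $k$ quadrics which say that the columns have square length one cut $\widehat\calF$ in $\mathrm O(k)$. So $\deg\SO(k)\le2^k\sum_d\mu_d$ by (D1). The sum has at most $k^k$ terms, and we choose $d$ with $\mu_d$ largest.

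For $J\subseteq[k]$, write $d(J)=\sum_{j\in J}d_j$. The frames that agree with a given frame outside $J$ form a set of dimension $\binom{|J|}{2}$. So the projection of $\calF$ to the factors outside $J$ has dimension $N-\binom{|J|}2$. Since $\mu_d>0$, this projection meets $N-d(J)$ general hyperplanes. Therefore
\begin{equation}\label{eq:landau}
d(J)\ge\tbinom{|J|}{2}\qquad\text{for all }J\subseteq[k].
\end{equation}
Call $J$ \emph{tight} if equality holds. If $J$ and $J'$ are tight, then
\[
d(J\cup J')+d(J\cap J')=\tbinom{|J|}2+\tbinom{|J'|}2=\tbinom{|J\cup J'|}2+\tbinom{|J\cap J'|}2-|J\setminus J'|\,|J'\setminus J|.
\]
By \eqref{eq:landau}, one of $J,J'$ contains the other. Hence some $j_0$ belongs to every nonempty tight set.

Now fix $J\neq\emptyset$, and consider pairs of frames that differ exactly in the positions of $J$. These pairs form a set of dimension at most $N+\binom{|J|}2$. Requiring the hyperplanes to contain both frames of a given pair imposes $N+d(J)$ independent linear conditions on them. So general hyperplanes contain such a pair only if $J$ is tight, and then $j_0\in J$.
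\end{proof}

With $d$ and $j_0$ as in the lemma, we define a directed graph $F_k$ on $\binom{k+1}2+1$ vertices. It has a set $S=[k]$, in which any two vertices are joined in both directions, and a transitive tournament on a set $R=\{r_0,r_1,\dots,r_N\}$. Choose $j_1,\dots,j_N\in[k]$ so that each value $j$ occurs $d_j$ times. For $0\le i\le N$, there is an edge from $r_i$ to every vertex of $S$ except $j_i$. There are no edges from $S$ to $R$.

\begin{example}
For $k=2$ we can take $d=(1,0)$ and $j_0=2$. The graph $F_2$ consists of the two-cycle on $\{1,2\}$ and the edges $r_0\to1$, $r_1\to2$ and $r_0\to r_1$. If $K=XX^T$, then $K_{RS}K_{SS}^{-1}K_{SR}=X_{RS}X_{RS}^T$. The two rows of $X_{RS}$ have disjoint supports, so $K_{r_0S}\adj(K_{SS})K_{Sr_1}$ vanishes on $\calK(F_2)$.
\end{example}

\begin{proposition}\label{prop:lower}
The variety $\calV(F_k)$ is a hypersurface, and $\delta(F_k)\ge\frac12(2k)^{-k}\deg\SO(k)$.
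\end{proposition}

\begin{proof}
The graph has $N$ two-cycles and $N+1$ nonadjacent pairs. So $\dim W_{F_k}$ is one less than the dimension of the space of symmetric matrices. We apply Lemma~\ref{lem:entry} to the entry $K_{r_01}$.

Fix an invertible block $K_{SS}=LL^T$. For $Q\in\SO(k)$ with columns $q_1,\dots,q_k$, put
\[
X_{SS}=LQ,\qquad X_{RS}=K_{RS}L^{-T}Q,\qquad X_{SR}=0.
\]
Then $XX^T$ agrees with $K$ outside the block $R\times R$. As $X_{RR}$ ranges over triangular matrices, that block of $XX^T$ ranges over a dense set. Hence $K\in\calK(F_k)$ as soon as $X_{RS}$ has the required zeros for some $Q$, that is,
\begin{equation}\label{eq:zeros}
K_{r_iS}\,L^{-T}q_{j_i}=0\qquad\text{for }0\le i\le N.
\end{equation}

Let the rows $K_{r_1S},\dots,K_{r_NS}$ be general. Then the equations \eqref{eq:zeros} with $i\ge1$ are satisfied by $\mu_d$ frames. For each of them, the vector $L^{-T}q_{j_0}$ has a nonzero first coordinate, so it is proportional to a unique vector $(1,p_2,\dots,p_k)^T$. These $\mu_d$ vectors are distinct by Lemma~\ref{lem:frames}. The remaining equation is $K_{r_01}=-\sum_{j\ge2}K_{r_0j}\,p_j$. For general $K_{r_02},\dots,K_{r_0k}$, it gives $\mu_d$ distinct values of $K_{r_01}$. So Lemma~\ref{lem:entry} applies with $\Delta=\mu_d$.
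\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
For $k\ge2$ and $n>\binom{k+1}2$,
\[
\delta(n,k)=n\,(\pi/2)^{k^2/2+O(k\log k)},
\]
where the implied constant is absolute. The upper bound holds for every $n$.
\end{theorem}

\begin{proof}
The upper bound follows from Propositions~\ref{prop:upper} and~\ref{prop:growth}. For the lower bound, apply Lemma~\ref{lem:pad} to $F_k$, which has $n_0=\binom{k+1}2+1\le k^2$ vertices. This creates no new cycles, and $\lfloor n/n_0\rfloor\ge n/(2k^2)$. By Proposition~\ref{prop:lower},
\[
\delta(n,k)\ge\frac{n\deg\SO(k)}{4k^2(2k)^k},
\]
and Proposition~\ref{prop:growth} completes the proof.
\end{proof}

\section{Constraints of high degree for simple graphs}\label{sec:simple}

The graph $F_k$ is not simple, and its least degree is only exponential in its number of vertices. We now remove both drawbacks. In Section~\ref{sec:branches} we reduce the problem to counting the solutions of a quadratic system with one unknown for each two-cycle. In Section~\ref{sec:system} we find a graph on $O(m)$ vertices whose system has $2^{36m^2}$ solutions. In Section~\ref{sec:linear} we enlarge this graph so that a linear subgraph removes all of its two-cycles without changing the vanishing ideal.

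\subsection{Expanding at the identity matrix}\label{sec:branches}

Call a pair of distinct vertices \emph{double} if it is joined in both directions, and \emph{missing} if it is not joined at all. Call an edge \emph{single} if its reverse is absent. Let $\calA_G$ be the space of skew-symmetric matrices supported on the double pairs. For a matrix $C$, let $q_C$ be the map that sends $A\in\calA_G$ to the list of entries of $(A+C)(A+C)^T$ at the missing pairs.

\begin{definition}
Suppose that $G$ has equally many double and missing pairs. We say that $G$ has \emph{$\Delta$ branches at the vertex $v$} if there are a matrix $C$ supported on the single edges and points $A_1,\dots,A_\Delta\in\calA_G$ such that:
\begin{itemize}
\item the points lie in one fiber of $q_C$, and the differential of $q_C$ is invertible at each of them;
\item the rows indexed by $v$ in $A_1,\dots,A_\Delta$ are pairwise distinct.
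\end{itemize}
\end{definition}

\begin{lemma}\label{lem:branches}
Suppose that $G$ has $\Delta\geq 1$ branches at $v$. Form $G^*$ by adding a vertex $*$ with an edge to every vertex of $G$ except $v$. Then $\calV(G^*)$ is a hypersurface and $\delta(G^*)\ge\Delta/2$.
\end{lemma}

\begin{proof}
The graph $G^*$ has one more missing pair than it has double pairs, so the dimension hypothesis of Lemma~\ref{lem:entry} holds. Write $W_{G^*}=\calA_G\oplus W'$, where $W'$ consists of the matrices in $W_{G^*}$ that are symmetric on the double pairs. For $A\in\calA_G$, $C\in W'$ and $X=I+\epsilon(A+C)$, we have
\[
XX^T-I=\epsilon\,(C+C^T)+\epsilon^2(A+C)(A+C)^T.
\]
Divide the entries at missing pairs by $\epsilon^2$ and all other entries by $\epsilon$. The result is polynomial in $(\epsilon,A,C)$. Let $\psi_\epsilon(A,C)$ be its entry at $\{*,v\}$, and let $\Psi_\epsilon(A,C)$ be the list of its other entries. Then $\Psi_0$ consists of $q_C(A)$, taken at the missing pairs of $G$, and of the entries of $C+C^T$ on the diagonal and at adjacent pairs. The latter entries are linear coordinates on $W'$.

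Take $C$ and $A_1,\dots,A_\Delta$ from the definition. Extend $C$ by a zero column and by general entries $C_{*u}$ for $u\in V\setminus\{v\}$. This does not change $q_C$. The points $(A_i,C)$ have a common image $y_0$ under $\Psi_0$. At each of them, the differential of $\Psi_0$ is block triangular and invertible. Moreover, the numbers
\[
\psi_0(A_i,C)=\sum_{u\in V\setminus\{v\}}C_{*u}\,(A_i+C)_{vu}
\]
are pairwise distinct, because the rows of the $A_i$ indexed by $v$ are distinct and $(A_i)_{vv}=0$.

By the implicit function theorem, for all $(\epsilon,y)$ in a Euclidean neighborhood of $(0,y_0)$, the equation $\Psi_\epsilon=y$ has $\Delta$ solutions with distinct values of $\psi_\epsilon$. Fix a small $\epsilon\ne0$. Then $(\Psi_\epsilon,\psi_\epsilon)$ differs from $XX^T$ by an invertible affine change in each entry separately. So Lemma~\ref{lem:entry} applies to the entry $K_{*v}$.
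\end{proof}

\subsection{A matrix equation with many solutions}\label{sec:system}

Fix $m\ge1$. Let $a_i$ and $b_i$ be $12m\times3m$ matrices, for $i\in[36]$. For unknown $m\times2m$ matrices $y_i$ and $z_i$, put
\begin{equation}\label{eq:theta}
Y_i=a_i\begin{pmatrix}I_{2m}\\y_i\end{pmatrix},\qquad Z_i=b_i\begin{pmatrix}I_{2m}\\z_i\end{pmatrix},\qquad\theta(y,z)=\sum_{i=1}^{36}Y_iZ_i^T.
\end{equation}
The source and the target of $\theta$ both have dimension $144m^2$.

\begin{lemma}\label{lem:theta}
For general $a_i$ and $b_i$, a general fiber of $\theta$ consists of $2^{36m^2}$ points, and the differential of $\theta$ is invertible at each of them.
\end{lemma}

\begin{proof}
We begin with a dimension estimate. Consider the pairs $(E,E')$ of $p\times\rho$ matrices with $E'E^T=0$. Those in which $E$ has rank $s$ form a set of codimension
\[
(p-s)(\rho-s)+ps\;=\;p\rho-s(\rho-s)\;=\;p^2+(p-s)(\rho-p-s).
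\]
We use the second expression when $\rho\le2p$ and the third when $\rho\ge2p$. This gives
\begin{equation}\label{eq:codim}
\operatorname{codim}\{(E,E'):E'E^T=0\}\ge\min(p^2,\,p\rho/2).
\end{equation}

Introduce further $m\times m$ unknowns $w_i$. Put $a=(a_1,\dots,a_{36})$ and $b=(b_1,\dots,b_{36})$, and let
\[
T=\diag(T_1,\dots,T_{36}),\qquad T_i=\begin{pmatrix}0&z_i^T\\y_i&w_i\end{pmatrix}.
\]
Each fiber of $\theta$ is isomorphic, as a scheme, to the solution set of a system
\begin{equation}\label{eq:system}
y_iz_i^T=w_i\quad(i\in[36]),\qquad aTb^T=\text{constant}.
\end{equation}
This system has $36m^2$ quadratic and $144m^2$ linear equations in $180m^2$ unknowns. We claim that it has no solutions at infinity. Such a solution is a matrix $T\ne0$, up to scaling, with $y_iz_i^T=0$ for all $i$ and $aTb^T=0$.

Put $p=12m$. For $\rho\ge1$, let $\mathcal T_\rho$ be the set of matrices $T$ of rank $\rho$ with $y_iz_i^T=0$ for all $i$. By \eqref{eq:codim} for $m\times 2m$ matrices, the condition $y_iz_i^T=0$ has codimension at least $m^2$. So each block $T_i$ varies in dimension at most $4m^2$, and $\dim\mathcal T_\rho\le144m^2=p^2$. Also, the $3m\times3m$ matrices of rank $\rho_i$ form a set of dimension at most $6m\rho_i$. So $\dim\mathcal T_\rho\le6m\rho=p\rho/2$. The projectivization of $\mathcal T_\rho$ therefore has dimension less than $\min(p^2,p\rho/2)$.

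Now fix $T\in\mathcal T_\rho$ and write $T=MM'^T$, where $M$ and $M'$ have $\rho$ independent columns. The linear map $(a,b)\mapsto(aM,bM')$ is surjective. By \eqref{eq:codim}, the pairs $(a,b)$ with $aTb^T=0$ have codimension at least $\min(p^2,p\rho/2)$. Comparing the two estimates shows that a general pair $(a,b)$ satisfies $aTb^T\neq0$ for all $\rho\ge1$ and all $T\in\mathcal T_\rho$. This proves the claim.

By B\'ezout's theorem, \eqref{eq:system} has $2^{36m^2}$ solutions, counted with multiplicity. A general point of the target is a regular value of $\theta$, and then all multiplicities equal one.
\end{proof}

We now realize $\theta$ by a graph $G_m$ on $888m$ vertices. Its vertex set consists of two sets $\alpha$ and $\beta$ of size $12m$, sets $\gamma_1,\dots,\gamma_{36}$ of size $2m$, and sets $\eta_1,\dots,\eta_{36}$ of size $22m$. Write $\gamma=\bigcup_i\gamma_i$ and $\eta=\bigcup_i\eta_i$.
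\begin{itemize}
\item The double pairs are those between $\alpha\cup\beta$ and $\gamma$.
\item The missing pairs are those between $\alpha$ and $\beta$, and those between $\gamma_i$ and $\eta_i$ for each $i$.
\item Every other pair carries a single edge. The edges between $\eta$ and $\alpha\cup\beta$ point away from $\eta$, and the remaining directions are arbitrary.
\end{itemize}
There are $24m\cdot72m=1728m^2$ double pairs, and there are $144m^2+36\cdot44m^2=1728m^2$ missing pairs.

\begin{proposition}\label{prop:core}
The graph $G_m$ has $2^{36m^2}$ branches at any vertex $v\in\alpha$.
\end{proposition}

\begin{proof}
Choose $a_i$ and $b_i$ of full column rank, and a fiber of $\theta$, as in Lemma~\ref{lem:theta}. For fixed $y$, the map $\theta$ is affine in $z$. Since the fiber is finite, its points have distinct $y$. They therefore give distinct matrices $Y=(Y_1,\dots,Y_{36})$. Replacing every $a_i$ by $ga_i$, for a general $g\in\mathrm{GL}(12m)$, replaces $\theta$ by $g\theta$ and $Y$ by $gY$. So, indexing the rows of $Y$ by $\alpha$, we may assume that the points of the fiber differ in row $v$ of $Y$.

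A matrix $A\in\calA_{G_m}$ is given by its blocks $Y_i=A_{\alpha\gamma_i}$ and $Z_i=A_{\beta\gamma_i}$. Let $C$ be zero except for blocks $C_i$ in the positions $\eta_i\times(\alpha\cup\beta)$. Then $q_C(A)$ consists of the matrices
\[
\sum_{i=1}^{36}Y_iZ_i^T\qquad\text{and}\qquad -C_i\begin{pmatrix}Y_i\\Z_i\end{pmatrix}\quad(i\in[36]).
\]
Let $a_i'$ and $b_i'$ be the last $m$ columns of $a_i$ and $b_i$. Choose the $22m\times24m$ matrix $C_i$ so that its kernel is the column space of $\diag(a_i',b_i')$. Then \eqref{eq:theta} parametrizes one fiber of the linear part of $q_C$ isomorphically, and on this fiber the quadratic part of $q_C$ is $\theta$. So the chosen points give $2^{36m^2}$ matrices $A$ in one fiber of $q_C$, with distinct rows at $v$. At each of them, the kernel of the differential of $q_C$ is identified with that of $\theta$, which is zero.
\end{proof}

\subsection{Removing two-cycles with a linear subgraph}\label{sec:linear}

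A \emph{linear subgraph} of $\widetilde D$ is a collection of vertex-disjoint cycles that covers $V$. Linear subgraphs index the terms of $\det(I-\Lambda)$, whose square is the denominator in the one-connection rule \cite{aght}. We regard a linear subgraph as a permutation $\tau$ of $V$ with $(v,\tau(v))\in\widetilde D$ for all $v$.

Let $G^\tau$ be the graph that has an edge $u\to v$, for $u\ne v$, exactly when $(u,\tau(v))\in\widetilde D$. Then $W_{G^\tau}$ is obtained from $W_G$ by permuting columns, which does not change $XX^T$. Hence
\begin{equation}\label{eq:perm}
\calI(G^\tau)=\calI(G).
\end{equation}
This is the cycle reversal of \cite{lacerda2008, ghassami2020}. We use it to turn a graph with many two-cycles into a simple graph.

Order the vertices of $G_m$ linearly so that $\gamma<\alpha<\beta<\eta$. In each double or missing pair we choose one vertex, its \emph{pivot}, as follows. The pivot of a missing pair is its vertex in $\alpha\cup\gamma$. For the double pairs, split $\alpha$ into six numbered parts of size $2m$, and split $\gamma$ into six numbered parts of size $12m$. A pair that joins two parts with the same number has its pivot in $\alpha$. Every other double pair has its pivot in $\gamma$.

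Let $\dbl(u)$ be the set of vertices that form a double pair with $u$ as pivot, and define $\mis(u)$ in the same way for missing pairs. For $u\in\alpha$, the sets $\dbl(u)\subset\gamma$ and $\mis(u)=\beta$ both have size $12m$. For $u\in\gamma_i$, the sets $\dbl(u)\subset\alpha\cup\beta$ and $\mis(u)=\eta_i$ both have size $22m$. For other vertices both sets are empty. Thus, for every $u$,
\begin{equation}\label{eq:pivot}
|\dbl(u)|=|\mis(u)|,\quad\text{and all of $\dbl(u)$ precedes all of $\mis(u)$.}
\end{equation}

We define a graph $H_m$ with three copies $u_0,u_1,u_2$ of each vertex $u$ of $G_m$. Indices are read modulo three. The copies of $u$ are joined by the single edges $u_s\to u_{s+1}$. If $u<v$ and $s+t\ne0$, there is a single edge $u_s\to v_t$. The pairs $\{u_s,v_t\}$ with $u\ne v$ and $s+t=0$ are given by the following table.
\begin{center}
\begin{tabular}{l|ccc}
the pair $\{u,v\}$ in $G_m$ & $\{u_0,v_0\}$ & $\{u_1,v_2\}$ & $\{u_2,v_1\}$\\ \hline
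single edge $u\to v$ & $u_0\to v_0$ & $u_1\to v_2$ & $u_2\to v_1$\\
double, with pivot $u$ & double & missing & $v_1\to u_2$\\
missing, with pivot $u$ & missing & double & $u_2\to v_1$
\end{tabular}
\end{center}
The graph $H_m$ has equally many double and missing pairs. The three-cycles on the copies form a linear subgraph $\tau:u_s\mapsto u_{s+1}$.

\begin{proposition}\label{prop:triple}
The graph $H_m^\tau$ is a tournament, and $H_m$ has $2^{36m^2}$ branches at $v_0$ for any $v\in\alpha$.
\end{proposition}

\begin{proof}
Write $\chi(x,y)=1$ if $x=y$ or if $x\to y$ is an edge of $H_m$, and write $\chi(x,y)=0$ otherwise. The copies of one vertex form a reversed three-cycle in $H_m^\tau$. For $u\ne v$, the number of edges of $H_m^\tau$ between $u_s$ and $v_{t-1}$ is
\begin{equation}\label{eq:count}
\chi(u_s,v_t)+\chi(v_{t-1},u_{s+1}).
\end{equation}
Both terms concern pairs with index sum $s+t$. If the three pairs with this index sum carry single edges in the same direction, then \eqref{eq:count} equals one. This leaves the last two rows of the table. For $(s,t)=(0,0),(1,2),(2,1)$, the sum \eqref{eq:count} is $1+0$, $0+1$, $0+1$ in the second row, and it is $0+1$, $1+0$, $1+0$ in the third row. So $H_m^\tau$ is a tournament.

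For the second claim, group the vertices of $H_m$ by their index. An element of $\calA_{H_m}$ is given by a matrix $A\in\calA_{G_m}$ and a matrix $M$ whose row $u$ is supported on $\mis(u)$. Let $C$ be the matrix from Proposition~\ref{prop:core}, and let $C'$ be a general strictly upper triangular matrix. Then $\widehat C=\diag(C,0,C')$ is supported on the single edges of $H_m$. The map $q_{\widehat C}$ lists inner products of rows of
\[
\begin{pmatrix}A+C&0&0\\0&0&M\\0&-M^T&C'\end{pmatrix}.
\]
The missing pairs with indices $(0,0)$ give $q_C(A)$. The other missing pairs are the $\{u_1,w_2\}$ with $w\in\dbl(u)$, and they give
\[
\sum_{x\in\mis(u)}C'_{wx}M_{ux}.
\]
By \eqref{eq:pivot}, the submatrix of $C'$ with rows $\dbl(u)$ and columns $\mis(u)$ is square and lies above the diagonal. It is therefore invertible. So $q_{\widehat C}$ is the product of $q_C$ and an invertible linear map in $M$. The branches of $G_m$, with $M=0$, are then branches of $H_m$.
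\end{proof}

\begin{theorem}\label{thm:simple}
Let $n\ge k\ge2665$ and put $m=\lfloor(k-1)/2664\rfloor$. There is a tournament on $n$ vertices with one edge deleted, $G$, whose strong components have at most $k$ vertices, such that $\calI(G)$ is generated by a single polynomial and
\[
\delta(G)\ge\lfloor n/k\rfloor\,2^{36m^2-1}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:branches} to $H_m$, using Proposition~\ref{prop:triple}. We obtain a graph $H_m^*$ on $2664m+1\le k$ vertices whose variety is a hypersurface of degree at least $2^{36m^2-1}$. Extend $\tau$ by $\tau(*)=*$. By \eqref{eq:perm}, the graph $(H_m^*)^\tau$ has the same vanishing ideal. It consists of the tournament $H_m^\tau$ and a source with an edge to all but one of the other vertices. So it is a tournament with one edge deleted. The construction in Lemma~\ref{lem:pad} preserves this property and creates no new cycles, and it gives the stated bound.
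\end{proof}

\section{Consequences for finding polynomials in the vanishing ideal}\label{sec:search}

We return to mixed graphs. A direct application of B\'ezout's inequality shows that bidirected edges do not change the order of growth in Theorem~\ref{thm:simple}.

\begin{corollary}\label{cor:mixed}
Among mixed graphs on $n$ vertices with $\calI(G)\ne0$, the maximum of $\delta(G)$ is $2^{\Theta(n^2)}$. The same holds among simple directed graphs.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:simple} with $k=n$. For the upper bound, consider complex pairs $(\Lambda,\Sigma)$, with $\Lambda$ supported on $D$ and $\Sigma$ symmetric, that satisfy
\[
\big((I-\Lambda)^T\Sigma(I-\Lambda)\big)_{uv}=0\qquad\text{whenever $u\ne v$ and $u\leftrightarrow v\notin B$}.
\]
These are at most $\binom n2$ equations of degree at most three. The solutions with $\det(I-\Lambda)\ne0$ form an open subset of the solution set. This subset is irreducible, since it is parametrized by $(\Lambda,\Omega)$. Its closure is thus an irreducible component, of degree at most $3^{\binom n2}$ by (D1). The closure of its projection to $\Sigma$ is $\calV(G)$. By (D2) and (D3), $\delta(G)\le3^{\binom n2}$.
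\end{proof}

Let $G$ be a graph from Theorem~\ref{thm:simple} with $k=n$. No polynomial of degree below $\delta(G)=2^{\Omega(n^2)}$ detects its missing edge. Algorithm~4 of \cite{aght} starts from a table with one column for each monomial of a given degree in the $\binom{n+1}{2}$ entries of $\Sigma$. In the first degree in which there is a constraint to find, this table has $2^{\Omega(n^4)}$ columns.

The same graphs limit determinantal descriptions of constraints. Suppose that a constraint of $G$ is the determinant of a matrix whose entries are covariances or zeros, as in \cite{od2022}. Then this matrix has $2^{\Omega(n^2)}$ rows. Suppose instead that the constraint is a recursively nested determinant, as in \cite{drw2020}, with $t$ levels and with matrices of size at most $n^{O(1)}$. Its degree is then at most $n^{O(t)}$, so $t=\Omega(n^2/\log n)$.

\begin{remark}
We have not determined the constant in the exponent of Corollary~\ref{cor:mixed}. For directed graphs on $n$ vertices, Theorem~\ref{thm:main} gives the upper bound $(\pi/2)^{n^2/2+O(n\log n)}$. The constant in Theorem~\ref{thm:simple} is far smaller, and we have not tried to optimize it. We do not know whether the base $\pi/2$ can be attained by simple graphs, or when $k=n$.
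\end{remark}

\end{document}
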